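# Polynomial-Time Recovery of Hidden Alignments for Probabilistic Finite-State Transducers

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic finite-state transducer generates a pair of strings through a hidden sequence of insertions, deletions and substitutions. Spectral methods learn such models when this alignment is observed. When only the strings are observed, existing methods rely on local search, on rank minimization, or on relaxations without recovery guarantees. We show that almost every transducer with $k$ states, over any alphabets with at least two letters, is determined up to a change of basis by the probabilities of unaligned pairs of length $O(\log k)$. In particular, the distribution of the hidden alignments is identifiable. The model can be computed from these probabilities in polynomial time, by intersecting the column spaces of two observable matrices. Both results extend to any number of tapes. For two tapes, we prove a sample bound that is polynomial in the model size, the expected length and an observable condition number. When both alphabets have at least $k+\sqrt k$ letters, a small random perturbation of any transducer is learnable with polynomial time and samples.

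## 1 Introduction

Many learning problems concern pairs of related sequences, such as a spelling and its pronunciation, a stem and its inflection, or two homologous genes. A standard model is the probabilistic finite-state transducer, a hidden Markov model that writes on two tapes at varying speeds (Durbin et al., 1998; Ristad & Yianilos, 1998; Eisner, 2002). The object of interest is often the *alignment*, which records the letters that were written together and the order of writing. Training data rarely include it.

If alignments are observed, a transducer is an ordinary weighted automaton over edit operations, and spectral methods apply (Balle et al., 2011; Hsu, Kakade & Zhang, 2012). These methods use the fact that one hidden state separates a prefix from its continuation. For unaligned pairs this fails: the probability of a pair sums over exponentially many alignments, which need not pass through a prescribed cut of the two strings.

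Bailly, Carreras and Quattoni (2013) posed the problem of spectral learning from unaligned pairs. They formulated it as rank minimization over an unobserved Hankel matrix, gave identifiability results for the pair distribution in that formulation, and proposed a nuclear-norm relaxation. To our knowledge, two questions have remained open. Do unaligned pairs determine the distribution of alignments? Does an efficient algorithm provably recover the model? Some non-degeneracy assumption is expected for the second question, because learning even one-tape automata is as hard as learning noisy parities (Kearns et al., 1994; Mossel & Roch, 2006).

We answer both questions positively for almost every transducer.

1. **Identifiability and computation.** Under an observable rank condition, pairs of length at most $8\lceil\log_2k\rceil+3$ determine the transducer up to a change of basis, and a polynomial-time algorithm recovers it (Theorem 2). The condition holds almost everywhere (Proposition 1). For binary alphabets the length is optimal up to a constant factor (Proposition 2). Recovery extends to any number of tapes (Theorem 3).

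2. **Learning from samples.** A stable version of the algorithm learns the alignment distribution in $\ell_1$ distance (Theorem 4). For large alphabets we bound the condition number by a smoothed analysis, which gives a fully polynomial guarantee (Theorem 5).

## 2 Related Work

**Learning transducers:** Non-deterministic transducers are usually trained by expectation maximization (Ristad & Yianilos, 1998; Clark, 2001; Eisner, 2002), which has no global guarantee. Recent neural methods also need a separate alignment step (Ginn et al., 2026). Oncina et al. (1993) identify deterministic transducers in the limit. Arribas-Gil et al. (2006) study the consistency of likelihood-based estimators for pair hidden Markov models. The closest work is Bailly et al. (2013). Our algorithm avoids their matrix completion problem and also identifies the alignments.

**Spectral methods:** For one tape, the Hankel rank equals the size of a minimal weighted automaton (Carlyle & Paz, 1971; Fliess, 1974). Hsu, Kakade and Zhang (2012) gave sample bounds in terms of singular values, and Huang et al. (2016) showed that logarithmic windows suffice for generic hidden Markov models. Our results are two-tape counterparts of these, and our final regression follows the usual spectral construction. Hsu, Kakade and Liang (2012) handle varying hidden structure in restricted parsing models by linearly unmixing moments.

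**Rank constraints:** Ranks of observable matrices measure the size of separating sets of latent variables (Silva et al., 2006; Sullivant et al., 2010). We apply this principle to two separators and extract their common part. Obtaining a state space as an intersection of subspaces is also familiar from linear system identification (Moonen et al., 1989), where one intersects the past with the future. The leave-one-out argument in our smoothed analysis is standard; see Bhaskara et al. (2014).

## 3 Probabilistic Finite-State Transducers

Let $\Sigma$ and $\Delta$ be finite alphabets with at least two letters. In each, we name two letters $0$ and $1$. The empty string is $\varepsilon$. A *pair* is an element of $\Sigma^*\times\Delta^*$. Concatenation and prefixes of pairs are defined coordinatewise. The set of *operations* is
$$\Gamma=\big((\Sigma\cup\{\varepsilon\})\times(\Delta\cup\{\varepsilon\})\big)\setminus\{(\varepsilon,\varepsilon)\}.$$
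An *alignment* of a pair $x$ is a sequence of operations whose concatenation is $x$.

**Definition 1 (Transducer).** A weighted transducer with states $0,\dots,k-1$ is a triple $\theta=(\pi,(M_g)_{g\in\Gamma},\omega)$, where $\pi\in\mathbb R^{1\times k}$, $M_g\in\mathbb R^{k\times k}$ and $\omega\in\mathbb R^k$. It assigns weights
$$q_\theta(g_1\cdots g_L)=\pi M_{g_1}\cdots M_{g_L}\omega,\qquad p_\theta(x)=\sum_{\gamma\text{ alignment of }x}q_\theta(\gamma).$$
It is *probabilistic* if its entries are non-negative, $\pi\mathbf 1=1$, and $\omega+\sum_gM_g\mathbf 1=\mathbf 1$.

Probabilistic transducers form a convex polytope $\Theta_k$, and "almost every" refers to Lebesgue measure on it. We observe $p_\theta$ and want to recover $q_\theta$.

For invertible $Q$, we call $(\pi Q^{-1},(QM_gQ^{-1})_g,Q\omega)$ *similar* to $\theta$. Similar transducers give the same weight to every alignment, so recovery up to similarity is the most that even aligned data could give.

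**Additional notation:** Write $A_a=M_{(a,\varepsilon)}$, $B_b=M_{(\varepsilon,b)}$ and $C_{ab}=M_{(a,b)}$. Let $T(x)$ be the sum of $M_{g_1}\cdots M_{g_L}$ over the alignments of $x$. The forward and backward vectors are $\alpha(x)=\pi T(x)$ and $f(x)=T(x)\omega$. Splitting off the first operation gives
$$\begin{aligned}f(au,\varepsilon)&=A_af(u,\varepsilon),\qquad f(\varepsilon,bv)=B_bf(\varepsilon,v),\\ f(au,bv)&=A_af(u,bv)+B_bf(au,v)+C_{ab}f(u,v).\end{aligned}\tag{1}$$
For a matrix $X$, we write $\operatorname{col}X$ for its column space, $X^+$ for its pseudoinverse and $\|X\|$ for its operator norm.

## 4 Identifiability Theory

All proofs are in Appendix A.

**Intuition:** Cut both strings. When an alignment first writes beyond the cut on one tape, it may still have letters to write before the cut on the other. The past is therefore separated from the future by the state together with these pending letters. If only tape 1 continues beyond the cut, letters can be pending only on tape 2, and conversely. The two kinds of continuation thus reveal two different separators. Their common part consists of the $k$ states with nothing pending.

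Fix $n\ge0$ and put
$$\mathcal U=\{0,1\}^{\le n},\qquad N=|\mathcal U|,\qquad\mathcal W=\mathcal U\times\mathcal U,\qquad\mathcal T=\{0,1\}^{\le3n+2}.$$
Define two observable matrices, with rows indexed by $\mathcal W$ and columns by $\mathcal T$:
$$H_1[(u,v),w]=p_\theta(uw,v),\qquad H_2[(u,v),w]=p_\theta(u,vw).$$
Let $H=[H_1\mid H_2]$.

**Condition 1 (Maximal ranks).** $\operatorname{rank}H_1=\operatorname{rank}H_2=kN$ and $\operatorname{rank}H=k(2N-1)$.

**Proposition 1.** *For every $k\ge1$ and $n\ge2\lceil\log_2k\rceil$, almost every $\theta\in\Theta_k$ satisfies Condition 1.*

A *lag* is a pair in $\mathcal W$ with at least one empty coordinate. There are $2N-1$ lags, including the *empty lag* $(\varepsilon,\varepsilon)$. Let $\Phi$ have one row for each $x\in\mathcal W$ and one block of $k$ columns for each lag $s$, with
$$\Phi[x,s]=\begin{cases}\alpha(z)&\text{if }x=zs,\\0&\text{if }s\text{ is not a suffix of }x.\end{cases}\tag{2}$$
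The block of the empty lag is $\Phi_0=[\alpha(x)]_{x\in\mathcal W}$.

For a lag $s$ and a pair $y$, let $r_s(y)\in\mathbb R^k$ be the sum of $M_{g_1}\cdots M_{g_L}\omega$ over those alignments of $sy$ whose first operation, if there is one, is not a prefix of $s$. For the empty lag, $r_s=f$.

**Lemma 1.** *For every $x\in\mathcal W$ and every pair $y$,*
$$p_\theta(xy)=\sum_{s\text{ lag}}\Phi[x,s]\,r_s(y).$$
*Moreover, $r_{(u,\varepsilon)}(w,\varepsilon)=0$ for $u\ne\varepsilon$, and $r_{(\varepsilon,v)}(\varepsilon,w)=0$ for $v\neq\varepsilon$.*

**Theorem 1.** *For every weighted transducer with $k$ states, the three ranks are at most the values in Condition 1. If Condition 1 holds, then $\Phi$ has full column rank and*
$$\operatorname{col}H_1\cap\operatorname{col}H_2=\operatorname{col}\Phi_0.$$

Theorem 1 gives the forward vectors in an unknown basis. We use them to form combinations of prefixes in which all non-empty lags cancel.

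**Definition 2 (Synchronizer).** A matrix $\Lambda$ with columns $\Lambda_x\in\mathbb R^k$, indexed by a finite set of pairs, is a *synchronizer* if there is an invertible $Q$ such that
$$\tilde f(y):=\sum_x\Lambda_x\,p_\theta(xy)=Qf(y)\quad\text{for every pair }y.$$

**Lemma 2.** *Assume Condition 1, and let the columns of $U$ be a basis of $\operatorname{col}H_1\cap\operatorname{col}H_2$. Define $\Phi(U)$ by (2), with row $z$ of $U$ in place of $\alpha(z)$. Then the $k$ rows of $\Phi(U)^+$ that belong to the empty lag form a synchronizer.*

Given finite test sets $\mathcal T_1\subset\Sigma^*$ and $\mathcal T_2\subset\Delta^*$, put
$$F_1=[f(w,\varepsilon)]_{w\in\mathcal T_1},\qquad F_2=[f(\varepsilon,w)]_{w\in\mathcal T_2}.$$
Define $\tilde F_1,\tilde F_2$ in the same way from $\tilde f$.

**Lemma 3.** *If $\Lambda$ is a synchronizer and $F_1,F_2$ have rank $k$, the following transducer is similar to $\theta$:*
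$$\begin{aligned}\tilde\pi&=[p_\theta(w,\varepsilon)]_w\,\tilde F_1^+,\qquad\tilde\omega=\tilde f(\varepsilon,\varepsilon),\\ \tilde A_a&=[\tilde f(aw,\varepsilon)]_w\,\tilde F_1^+,\qquad\tilde B_b=[\tilde f(\varepsilon,bw)]_w\,\tilde F_2^+,\\ \tilde C_{ab}&=\big[\tilde f(aw,b)-\tilde A_a\tilde f(w,b)-\tilde B_b\tilde f(aw,\varepsilon)\big]_w\,\tilde F_1^+.\end{aligned}\tag{3}$$
*Under Condition 1, the rank hypothesis holds with $\mathcal T_1=\mathcal T_2=\mathcal T$.*

**Discussion:** The synchronizer is built from two letters per tape, but it works for continuations over the full alphabets. This keeps all matrices of polynomial size. Under Condition 1, the number of states is also observable:
$$k=\operatorname{rank}H_1+\operatorname{rank}H_2-\operatorname{rank}H.$$

**Theorem 2.** *Let $\theta$ satisfy Condition 1 with $n=2\lceil\log_2k\rceil$, as almost every $\theta\in\Theta_k$ does.*

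1. *A transducer similar to $\theta$ can be computed with $\operatorname{poly}(k,|\Gamma|)$ arithmetic operations from $\operatorname{poly}(k,|\Gamma|)$ values of $p_\theta$. Every string involved has length at most $8\lceil\log_2k\rceil+3$.*
2. *Every weighted transducer with at most $k$ states that has these values is similar to $\theta$. In particular, it has the same alignment weights.*

The competing transducer in part 2 need not be generic or probabilistic. Logarithmic length is necessary.

**Proposition 2.** *Let $\Sigma=\Delta=\{0,1\}$. For almost every $\theta\in\Theta_k$, some $\theta'\in\Theta_k$ has $q_{\theta'}\neq q_\theta$, although $p_{\theta'}(u,v)=p_\theta(u,v)$ whenever $|u|,|v|\le\log_2k$.*

Multiple alignments are modeled by $m$ tapes. An operation then writes one letter on each tape of a non-empty set of tapes, called its *support*. Definition 1 is otherwise unchanged.

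**Theorem 3.** *For every $m\ge2$ and all alphabets with at least two letters, both conclusions of Theorem 2 hold for almost every probabilistic $m$-tape transducer with $k$ states. The degrees of the polynomials do not depend on $m$.*

## 5 Spectral Learning Approach

We return to two tapes. The learner knows $k$ and receives independent pairs drawn from $p_\theta$. It replaces probabilities by empirical frequencies, estimates a synchronizer, and evaluates (3). We give two estimators of the synchronizer.

### 5.1 General Alphabets

Take $n=2\lceil\log_2k\rceil$ and $\mathcal T_1=\mathcal T_2=\mathcal T$.

1. For $j=1,2$, let $\hat P_j$ project onto the leading $kN$ left singular vectors of the empirical matrix $\hat H_j$.
2. Let $\hat U$ consist of $k$ orthonormal leading eigenvectors of $\hat P_1+\hat P_2$.
3. Let $\hat\Lambda$ consist of the rows of $\Phi(\hat U)^+$ that belong to the empty lag.

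The *margin* $\sigma$ of Condition 1 is the least non-zero singular value among $H_1$, $H_2$ and $H$.

### 5.2 Large Alphabets

For large alphabets, strings of length three suffice. Take $\mathcal T_1=\Sigma$ and $\mathcal T_2=\Delta$, and define
$$G_1[a,a']=p_\theta(aa',\varepsilon),\quad G_2[b,b']=p_\theta(\varepsilon,bb'),\quad K[(a,b),a']=p_\theta(aa',b).$$
Let $P$ be the orthogonal projector onto $(\operatorname{col}G_1)^\perp\otimes(\operatorname{col}G_2)^\perp$.

**Condition 2.** Each of $G_1$, $G_2$ and $PK$ has rank $k$.

The margin $\sigma$ of Condition 2 is the least non-zero singular value among these three matrices.

**Lemma 4.** *Assume Condition 2, and let $U$ be an orthonormal basis of $\operatorname{col}(PK)$. Then $\Lambda=U^\top P$ is a synchronizer indexed by $\Sigma\times\Delta$, and $F_1,F_2$ have rank $k$.*

The empirical version replaces each of the three column spaces by the span of the leading $k$ left singular vectors.

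### 5.3 Guarantees

Let $\mu$ be the largest, over initial states, of the expected number of steps, counting the stopping step.

**Theorem 4.** *Let $\theta\in\Theta_k$ have $\mu<\infty$ and satisfy Condition 1 (with $n=2\lceil\log_2k\rceil$) or Condition 2, with margin $\sigma$. Let $\eta,\delta\in(0,1)$. Given*
$$\operatorname{poly}(k,|\Gamma|,1/\sigma)\,\frac{\mu^2}{\eta^2}\log\frac2\delta$$
*unaligned pairs, the corresponding algorithm returns a weighted transducer $\hat\theta$ with $k$ states such that, with probability at least $1-\delta$,*
$$\sum_{\gamma\in\Gamma^*}|q_{\hat\theta}(\gamma)-q_\theta(\gamma)|\le\eta.$$
*After counting, the algorithm uses $\operatorname{poly}(k,|\Gamma|)$ standard matrix operations on matrices of size $\operatorname{poly}(k,|\Gamma|)$.*

The sum runs over alignments of all lengths. The same bound follows for the distribution of pairs.

To remove the assumption on $\sigma$, start from an arbitrary $\bar\theta\in\Theta_k$ and let $\rho\in(0,1]$. Its *$\rho$-smoothing* keeps $\pi$, multiplies each transition weight by $1-\rho$, and adds independent noise, uniform on $[0,\rho/(2k|\Gamma|)]$, to each transition weight. The remaining mass at each state is its stopping probability.

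**Theorem 5.** *Let $|\Sigma|,|\Delta|\ge k+\sqrt k$. The $\rho$-smoothing of any $\bar\theta\in\Theta_k$ has $\mu\le2/\rho$. With probability at least $1-\delta$, it satisfies Condition 2 with*
$$\sigma\ge\frac{\delta^2\rho^4}{6400\,k^8|\Gamma|^3}.$$
*Its alignment distribution is therefore learnable from unaligned pairs with time and samples polynomial in $k$, $|\Gamma|$, $1/\rho$, $1/\eta$ and $1/\delta$.*

## 6 Conclusion

For almost every transducer, unaligned strings determine everything that aligned strings would, and linear algebra recovers it in polynomial time.

Three limitations remain. For small alphabets, we prove that the margin is positive almost everywhere but give no inverse-polynomial lower bound. Structured families of measure zero can violate our conditions; this includes pair hidden Markov models in which each state performs only one kind of operation. Finally, as in one-tape spectral learning, the output may have negative weights.

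## A Proofs

### A.1 Proof of Lemma 1

Given an alignment of $xy$, take its longest initial segment whose concatenation $z$ is a prefix of $x$. Write $x=zs$. If both coordinates of $s$ were non-empty, a next operation would exist and would be a prefix of $s$, contradicting maximality. So $s$ is a lag. The rest is an alignment of $sy$ whose first operation, if any, is not a prefix of $s$.

Conversely, any alignment of $z$ followed by such an alignment of $sy$ has exactly this decomposition. Summing weights gives the identity.

If $u\ne\varepsilon$, the only alignment of $(uw,\varepsilon)$ begins with a prefix of $(u,\varepsilon)$. Hence $r_{(u,\varepsilon)}(w,\varepsilon)=0$. The other case is symmetric. ∎

### A.2 Proof of Theorem 1

Let $\Phi_1$ consist of the blocks of $\Phi$ for the lags $(\varepsilon,v)$, and $\Phi_2$ of those for the lags $(u,\varepsilon)$. Each has $kN$ columns, and they share exactly the block $\Phi_0$. By Lemma 1,
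$$H_1=\Phi_1R_1,\qquad H_2=\Phi_2R_2,\tag{4}$$
where $R_1$ has blocks $r_{(\varepsilon,v)}(w,\varepsilon)$ and $R_2$ has blocks $r_{(u,\varepsilon)}(\varepsilon,w)$. This gives the three upper bounds.

It also shows that **Condition 1 holds if and only if $\Phi$ has full column rank and $R_1,R_2$ have full row rank.** In that case $\operatorname{col}H_j=\operatorname{col}\Phi_j$. The columns of $\Phi$ are independent, so these two spaces intersect in the span of the shared columns. ∎

### A.3 Proof of Proposition 1

Each of the three full-rank properties in A.2 says that a polynomial in $\theta$, the sum of the squared maximal minors, is non-zero. A polynomial that is non-zero at one point of $\Theta_k$ is non-zero almost everywhere on it. It therefore suffices to give one example for each property.

Put $\ell=\lceil\log_2k\rceil$. Let $\operatorname{bin}(i)$ be the binary expansion of $i$, with $\operatorname{bin}(0)=\varepsilon$. For $i<k$ it has length at most $\ell$.

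**An example where $\Phi$ has full column rank.** Start in state $0$. Give probability $1/4$ to each of the following transitions, where $c\in\{0,1\}$, and assign the remaining mass to stopping.

- The operation $(c,c)$ moves $i$ to $2i+c$ whenever $1\le2i+c\le k-1$.
- Each of $(c,\varepsilon)$ and $(\varepsilon,c)$ moves $k-j$ to $k-(2j+c)$ whenever $j\ge1$ and $2j+c\le k-1$.
- If $k\ge2$, each of $(0,\varepsilon)$ and $(\varepsilon,0)$ moves $0$ to $k-1$.

Transitions of the first kind leave states that are at most $(k-1)/2$. Those of the second kind leave states that are at least $(k+1)/2$. So no state has both kinds, and no state has more than four transitions.

Put $w_i=\operatorname{bin}(i)$. Let $w'_0=\varepsilon$, and for $i\ge1$ let $w_i'$ be $\operatorname{bin}(k-i)$ with its leading $1$ replaced by $0$. Then $\alpha(\varepsilon,w_i')$ is a positive multiple of the unit vector of state $i$.

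Suppose that vectors $\beta_s\in\mathbb R^k$ satisfy
$$\sum_{s\text{ lag},\ x=zs}\alpha(z)\beta_s=0\qquad\text{for all }x\in\mathcal W.\tag{5}$$

*Short lags.* Take $x=(w_iu,w_i)$ with $|u|\le\ell$. This pair lies in $\mathcal W$ because $n\ge2\ell$. Consider a path of positive weight that writes a prefix of $x$.

If $i\ge1$, both strings begin with $1$, so the first operation must be $(1,1)$. Until the path has written $(w_i,w_i)$, it then stays in non-zero states that have transitions only of the first kind. It therefore cannot exhaust either string of $x$ before writing $(w_i,w_i)$, at which point it is in state $i$. The same conclusion is trivial for $i=0$.

Consequently, only pairs $z=(w_iu',w_i)$, with $u'$ a prefix of $u$, contribute to (5). The equation expresses a positive multiple of coordinate $i$ of $\beta_{(u,\varepsilon)}$ through vectors $\beta_{(u'',\varepsilon)}$ with $|u''|<|u|$. Induction on $|u|$, starting from $u=\varepsilon$, gives $\beta_{(u,\varepsilon)}=0$ for $|u|\le\ell$. The example is symmetric in the two tapes, so also $\beta_{(\varepsilon,v)}=0$ for $|v|\le\ell$.

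*All lags.* Take $x=(u,w_i')$ with any $u\in\mathcal U$. Every lag $(\varepsilon,v)$ occurring in (5) has $|v|\le\ell$, so it contributes zero. The coefficient of $\beta_{(u,\varepsilon)}$ is $\alpha(\varepsilon,w_i')$, and the remaining lags $(u'',\varepsilon)$ are shorter. Induction gives $\beta_{(u,\varepsilon)}=0$ for all $u\in\mathcal U$. By symmetry, every $\beta_s$ vanishes.

**An example where $R_2$ has full row rank.** Each state chooses uniformly among the following options.

- State $0$ stops, or stays at $0$ while writing $(0,0)$ or $(1,1)$.
- State $1$, if present, stays at $1$ while writing $(\varepsilon,0)$, or moves to $0$ while writing $(\varepsilon,1)$.
- State $1+j$, for $1\le j\le k-2$, moves to $1+\lfloor j/2\rfloor$ while writing $(\varepsilon,j\bmod2)$.

All $A_a$ vanish, so $r_{(u,\varepsilon)}(\varepsilon,w)=f(u,w)$. For $i\ge1$, let $d_i$ be the reversal of $\operatorname{bin}(i-1)$. These strings are distinct, have length at most $n$, and are empty or end in $1$. We have
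$$f_0(u,w)>0\iff w=u,\qquad f_i(u,w)>0\iff w\in d_i\,0^*\,1\,u\quad(i\ge1).$$

For $i\ge1$ and $u\in\mathcal U$, consider the column $w=d_i0^{n+1}1u\in\mathcal T$. It has exactly one maximal run of zeros longer than $n$. In any representation $w=d_{i'}0^j1u'$ with $u'\in\mathcal U$, this run must be the displayed $0^j$. Thus $i'=i$ and $u'=u$. Also $w\notin\mathcal U$. So this column is non-zero only in row $(u,i)$.

A linear relation among the rows therefore involves only the rows $(u,0)$. The columns $w\in\mathcal U$ show that those rows are independent.

Exchanging the tapes gives an example for $R_1$. ∎

### A.4 Proofs of Lemmas 2 and 3

By Theorem 1, $U=\Phi_0Q^{-1}$ for an invertible $Q$. Hence $\Phi=\Phi(U)(I\otimes Q)$, and $\Phi(U)$ has full column rank. It follows that $\Phi(U)^+\Phi=I\otimes Q$. The selected rows $\Lambda$ therefore map the block of the empty lag to $Q$ and every other block to zero. Lemma 1 gives $\tilde f(y)=Qf(y)$, proving Lemma 2.

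For Lemma 3, $\tilde f=Qf$ is the backward vector of the transducer similar to $\theta$ through $Q$. It satisfies (1) with that transducer's matrices, and $p_\theta=\pi Q^{-1}\tilde f$. Since $\tilde F_j\tilde F_j^+=I$, the formulas (3) return exactly its parameters. Under Condition 1, $F_j$ is the block of rows of $R_j$ for the empty lag, so it has rank $k$. ∎

### A.5 Proof of Theorem 2

Since $2^n\le4k^2$, we have $|\mathcal W|=O(k^4)$ and $|\mathcal T|=O(k^6)$. Gaussian elimination computes the intersection in Theorem 1 and the full-rank pseudoinverses in Lemmas 2 and 3. The longest string used consists of a string from $\mathcal U$, one letter, and a string from $\mathcal T$. Its length is at most $4n+3$. This proves part 1.

Let $\theta'$ have $k'\le k$ states and the same values. It has the same matrix $H$, so Theorem 1 gives $k(2N-1)\le k'(2N-1)$. Thus $k'=k$ and $\theta'$ satisfies Condition 1. The algorithm receives the same input from both transducers, and its output is similar to each. ∎

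### A.6 Proof of Proposition 2

Here $|\Gamma|=8$, so $\dim\Theta_k=8k^2+k-1$. There are fewer than $4k^2$ pairs of the stated lengths. Their probabilities form a polynomial map, whose Jacobian has locally constant rank at almost every interior point. The level set through such a point contains a manifold of dimension greater than $4k^2$.

A similarity class is a smooth image of $GL_k(\mathbb R)$, which has dimension $k^2$, so it cannot cover this manifold. Choose $\theta'$ in the level set that is not similar to $\theta$. If $q_{\theta'}=q_\theta$, then $p_{\theta'}=p_\theta$, which contradicts Theorem 2 for almost every $\theta$. ∎

### A.7 Proof of Theorem 3

We first record a differential form of Theorem 2.

**Claim.** *Let a two-tape weighted transducer $\theta$ satisfy the hypothesis of Theorem 2. Obtain $\theta_t$ by replacing each $C_{ab}$ with $C_{ab}+tE_{ab}$. If all values of $p_{\theta_t}$ used by the algorithm have derivative zero at $t=0$, then every $E_{ab}$ is zero.*

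*Proof.* Use the procedure of Section 5.1, but take $\hat U$ to be the orthogonal projection of the fixed matrix $\Phi_0$ onto the leading eigenspace. At the data of $\theta$, all relevant spectral gaps are positive and all pseudoinverted matrices have full rank. So $\tilde F_1$ and $\tilde C_{ab}$ are smooth functions of the data nearby, and their derivatives in $t$ vanish at $0$.

For small $t$, Condition 1 holds for $\theta_t$, since it is an open condition. The output is then similar to $\theta_t$ through some $Q_t$, with $Q_0=I$. The matrix $F_1$ does not depend on $t$, so $Q_t=\tilde F_1F_1^+$ has derivative zero. Differentiating $\tilde C_{ab}=Q_t(C_{ab}+tE_{ab})Q_t^{-1}$ gives $E_{ab}=0$. ∎

**Supports of size at most two.** For tapes $i\ne j$, let $\theta^{ij}$ keep $\pi$, $\omega$ and the operations supported in $\{i,j\}$. Its weights are the probabilities of tuples that are empty on the other tapes.

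For almost every $\theta$, all $\theta^{ij}$ satisfy Condition 1, because the examples in A.3 also belong to the $m$-tape polytope. Recover each by Theorem 2. If two reconstructions share a tape, their matrices of backward vectors on that tape are $QF$ and $Q'F$, where $F$ has rank $k$. The change of basis between them is $(QF)(Q'F)^+=QQ'^{-1}$. We can thus express all reconstructions in one basis.

**Larger supports.** Proceed by induction on the size of the support $J$, where $|J|\ge3$. Choose distinct $i,j\in J$, and fix a tuple $c$ with one letter for each tape of $J\setminus\{i,j\}$. Consider tuples that have strings $u,v$ on tapes $i,j$, the letters $c$ on the rest of $J$, and nothing elsewhere. Their alignments are of two kinds.

- All operations have support strictly inside $J$. The total weight of these alignments is known by induction.
- Exactly one operation has the form $(a,b,c)$, and all others are supported in $\{i,j\}$. Their total weight is the derivative in the Claim for $\theta^{ij}$, with $E_{ab}=M_{(a,b,c)}$.

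Let $(u,v)$ range over the pairs used in Theorem 2. Subtracting the known weights gives a linear system for the matrices $M_{(a,b,c)}$. By the Claim, its solution is unique.

Each coefficient and known weight is computed by dynamic programming over prefixes in time $4^m\operatorname{poly}(k)$. Since $|\Gamma|\ge3^m-1$, the total cost is polynomial in $k$ and $|\Gamma|$. A competitor with at most $k$ states and the same values satisfies the same rank conditions, so the output is similar to it as well. ∎

### A.8 Proof of Lemma 4

Let $X_A$, $X_B$ and $X_C$ have rows $\pi A_a$, $\pi B_b$ and $\pi C_{ab}$, respectively. Then $G_1=X_AF_1$ and $G_2=X_BF_2$. Condition 2 implies that $F_1,F_2$ have rank $k$, that $\operatorname{col}G_1=\operatorname{col}X_A$, and that $\operatorname{col}G_2=\operatorname{col}X_B$.

Fix $(u,v)$. By (1),
$$p_\theta(au,bv)=\pi A_af(u,bv)+\pi B_bf(au,v)+\pi C_{ab}f(u,v).$$
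As vectors indexed by $(a,b)$, the first term lies in $\operatorname{col}X_A\otimes\mathbb R^\Delta$ and the second in $\mathbb R^\Sigma\otimes\operatorname{col}X_B$. The projector $P$ annihilates both, so
$$P\,[p_\theta(au,bv)]_{a,b}=PX_Cf(u,v).$$
In particular, $PK=PX_CF_1$. Hence $PX_C$ has rank $k$ and column space $\operatorname{col}U$. Definition 2 holds with the invertible matrix $Q=U^\top PX_C$. ∎

### A.9 Proof of Theorem 4

We use the following forms of the Wedin and Davis–Kahan bounds (Stewart & Sun, 1990). Suppose $\|\hat X-X\|\le e\le g/4$.

- If $X$ has rank $r$ and least non-zero singular value at least $g$, the projector onto its leading $r$ left singular vectors changes by $O(e/g)$. The same holds for the leading $r$ eigenvectors of symmetric matrices, if $X$ has an eigenvalue gap at least $g$ after position $r$. In both cases, every orthonormal basis of the perturbed space is within $O(e/g)$ of an orthonormal basis of the original space.
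- If $X$ has full row or column rank and least singular value at least $g$, then $\|\hat X^+-X^+\|=O(e/g^2)$.

Let $D=\operatorname{poly}(k,|\Gamma|,1/\sigma)$ bound $|\Gamma|$, $1/\sigma$ and all matrix dimensions. Suppose that every frequency used has error at most $\tau\le D^{-c}$, for a sufficiently large absolute constant $c$.

**Step 1: the synchronizer under Condition 1.** The entries of $\Phi$, $R_1$ and $R_2$ are probabilities, so their norms are at most $D$. By (4) and the definition of $\sigma$, their least singular values are at least $D^{-O(1)}$. The same is then true of the column submatrix $\Phi_0$ and the row submatrices $F_1,F_2$.

Let $P_j$ project onto $\operatorname{col}\Phi_j$. The matrix $P_1+P_2$ acts as $2I$ on $\operatorname{col}\Phi_0$ and as zero on $(\operatorname{col}\Phi)^\perp$. To bound its gap, take a unit vector $z=\Phi\beta$ orthogonal to $\operatorname{col}\Phi_0$.

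Let $\beta'$ be $\beta$ with the block of the empty lag set to zero. Since $z-\Phi\beta'\in\operatorname{col}\Phi_0$, we have $\|\Phi\beta'\|\ge1$. Outside the blocks of $\Phi_j$, the coefficients of $z-P_jz$ in the columns of $\Phi$ equal those of $\beta$. Every non-empty lag lies outside exactly one of $\Phi_1,\Phi_2$. Therefore
$$2-z^\top(P_1+P_2)z=\sum_{j=1}^2\|z-P_jz\|^2\ge\sigma_{\min}(\Phi)^2\|\beta'\|^2\ge\frac{\sigma_{\min}(\Phi)^2}{\|\Phi\|^2}.$$
So the gap after the $k$-th eigenvalue is at least $D^{-O(1)}$.

The perturbation bounds now give an orthonormal basis $U=\Phi_0Q^{-1}$ with $\|\hat U-U\|\le D^{O(1)}\tau$. The singular values of $Q$ are those of $\Phi_0$. Hence $\Phi(U)=\Phi(I\otimes Q^{-1})$ has least singular value at least $D^{-O(1)}$. The map $U\mapsto\Phi(U)$ only copies entries, so the pseudoinverse bound yields
$$\|\hat\Lambda-\Lambda\|\le D^{O(1)}\tau,\qquad\|\Lambda\|,\ \|Q\|,\ \|Q^{-1}\|,\ \|F_j^+\|\le D^{O(1)}.\tag{6}$$

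**Step 2: the synchronizer under Condition 2.** We have $G_1=X_AF_1$, $G_2=X_BF_2$ and $PK=(PX_C)F_1$, and each factor has norm at most $D$. So $F_1$, $F_2$ and $PX_C$ have $k$-th singular value at least $\sigma/D$. Apply the subspace bound to $G_1$ and $G_2$, and then to $PK$. Since $Q=U^\top PX_C$ has the singular values of $PX_C$, we again obtain (6).

**Step 3: the parameters.** Each formula in (3) involves a bounded number of matrix products and full-rank pseudoinverses. By (6), its error is at most $D^{O(1)}\tau$. Undo the similarity $Q$ in the output, and call the result $\theta'$. Then $q_{\theta'}=q_{\hat\theta}$. Some $\zeta\le D^{O(1)}\tau$ bounds both $\|\pi'-\pi\|_1$ and, for each state, the total absolute error in its transition and stopping weights.

**Step 4: alignments of all lengths.** Define $\theta^\sharp=\theta+|\theta'-\theta|$ entrywise. Expanding products gives $|q_{\theta'}-q_\theta|\le q_{\theta^\sharp}-q_\theta$.

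Put $M=\sum_gM_g$, and define $M^\sharp$ likewise. The vector $h$ of expected numbers of steps satisfies $h=\mathbf 1+Mh$ and $\mathbf 1\le h\le\mu\mathbf 1$. Suppose $\zeta\mu\le1/2$, and let $h'=\mathbf 1+2\zeta h\le2\cdot\mathbf 1$. Then
$$\omega^\sharp+M^\sharp h'\le\omega+M\mathbf 1+2\zeta Mh+2\zeta\mathbf 1=h'.$$
Iterating gives $\sum_{L\ge0}(M^\sharp)^L\omega^\sharp\le h'$. Since $\mu<\infty$, the weights $q_\theta$ sum to one. Hence
$$\sum_\gamma|q_{\theta'}(\gamma)-q_\theta(\gamma)|\le(1+\zeta)(1+2\zeta\mu)-1\le4\zeta\mu.$$

It suffices to take $\tau=\eta/(\mu D^c)$. Hoeffding's inequality and a union bound over the $D^{O(1)}$ frequencies give the stated sample size. ∎

### A.10 Proof of Theorem 5

Put $\rho_0=\rho/(2k|\Gamma|)$. The noise added at each state totals at most $\rho/2$. So every $\omega_i\ge\rho/2$, and $\mu\le2/\rho$.

For a matrix $Z$ with $k$ columns,
$$\sigma_{\min}(Z)\ge k^{-1/2}\min_j\operatorname{dist}\big(Z_j,\operatorname{span}\{Z_{j'}:j'\ne j\}\big).\tag{7}$$
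This follows by isolating a largest coordinate of a unit vector. For five matrices, we bound the probability that a given distance in (7) is at most $t$.

**The matrices $X_A$ and $X_B$.** Fix $i$ with $\pi_i\ge1/k$. Distinct columns of $X_A$ depend on disjoint noise variables. Condition on all columns except column $j$, and choose a unit vector $\nu$ orthogonal to them. Some coordinate satisfies $|\nu_a|\ge|\Gamma|^{-1/2}$. The inner product of $\nu$ with column $j$ is affine in the noise on $A_a[i,j]$, with slope of magnitude at least $1/(k\sqrt{|\Gamma|})$. The probability is therefore at most $2tk\sqrt{|\Gamma|}/\rho_0$. The same argument applies to $X_B$.

**The matrices $F_1$ and $F_2$.** Keep $k$ of the columns $Z_a=A_a\omega$ of $F_1$. Here $\omega$ also depends on the noise. For a retained column $a$, choose a unit normal $\nu$ to the other $k-1$ columns, as a measurable function of them. Some $i$ has $|\nu_i|\ge k^{-1/2}$, and we take a union bound over $i$.

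For fixed $i$, let $\xi$ and $\xi'$ be the noise on $A_a[i,0]$ and $C_{00}[i,0]$. Fix all other noise and the sum $S=\xi+\xi'$. This fixes $\omega$, the other columns, and $\nu$. The inner product $\langle\nu,Z_a\rangle$ is affine in $\xi$ with slope $\nu_i\omega_0$. If $|\nu_i|\ge k^{-1/2}$, it lies in $[-t,t]$ only for $\xi$ in an interval of length at most $4t\sqrt k/\rho$.

The density of $(\xi,S)$ is at most $\rho_0^{-2}$, and $S\in[0,2\rho_0]$. Summing over $i$ bounds the probability by $8tk^{3/2}/(\rho\rho_0)$. The same argument applies to $F_2$.

**The matrix $PX_C$.** The preceding bounds show that $X_A,X_B,F_1,F_2$ have rank $k$ almost surely. Hence $P$ is almost surely determined by $X_A$ and $X_B$, and its range has dimension $(|\Sigma|-k)(|\Delta|-k)\ge k$.

Condition on $X_A$, $X_B$ and all columns of $X_C$ except column $j$. Choose a unit vector $\nu$ in the range of $P$, orthogonal to the other columns of $PX_C$. Its inner product with column $j$ of $PX_C$ equals its inner product with column $j$ of $X_C$. The argument for $X_A$ gives the same bound as there.

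**Conclusion.** By a union bound over $5k$ columns, all the distances exceed $t$ except with probability at most $80\,t\,k^{7/2}|\Gamma|^{3/2}/\rho^2$. Take
$$t=\frac{\delta\rho^2}{80\,k^{7/2}|\Gamma|^{3/2}}.$$
By (7), with probability at least $1-\delta$, all five matrices have $k$-th singular value at least $t/\sqrt k$. Each of $G_1$, $G_2$ and $PK$ is a product of two of them, with inner dimension $k$. Thus Condition 2 holds with $\sigma\ge t^2/k$, which is the stated bound. Theorem 4 gives the learning guarantee. ∎
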